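# Client Selection in Federated Learning: One Well-Chosen Client per Round Matches Full Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can ask many clients for their local loss, which is one number, and then ask a few of them for an update, which is a vector. Cho, Wang and Joshi analyzed selection biased towards high losses and obtained an $O(1/T)$ rate with an error floor. We determine how much this kind of polling can achieve in convex problems. For $K$ arbitrary convex Lipschitz clients and a model in $\mathbb R^n$, we give a strategy that polls the losses at one model per round, receives a gradient from at most one client, and reaches accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ rounds. The bound depends neither on $K$ nor on the heterogeneity of the clients. It is optimal up to a constant, even among methods that receive all $K$ gradients in every round. Earlier techniques need $\widetilde O(\min\{K+n,n^2\})$ rounds. When only $d$ clients can be polled per round, the strategy takes $O(\lceil K/d\rceil\, n\log(1/\varepsilon))$ rounds. For $n\le d\le K$ and high accuracy, this is optimal up to the logarithm, even if the selected client may do unlimited local training.

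## 1 Introduction

In federated learning [2], a server trains a model on data that stay with a large number of clients. Uplink capacity is scarce, so few clients send an update in any round. Since the clients hold different data, these few updates can be a poor guide to the global objective. Methods based on control variates [6, 7, 8] remove this error for smooth, strongly convex objectives. Their guarantees depend on a condition number, and at high accuracy they take an update from every client.

**Loss-Based Client Selection.** Cho, Wang and Joshi [1] proposed a cheap way to choose better clients. Their Power-of-Choice strategy polls $d$ candidates for their current loss and trains on those with the highest values. Their bound has an $O(1/T)$ term, which the selection can reduce, and a non-vanishing term, which the selection creates. Later work estimates the losses with bandit methods [3], analyzes selection from approximate losses [4], or samples without bias according to update norms [5]. These works leave a basic question open. *If the server may poll losses but can afford only one update per round, how close can it come to hearing from everyone?*

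A second relevant line of work concerns high-accuracy convex optimization in dimension $n$. With all $K$ gradients in each round, the center-of-gravity method [9, 10] takes $O(n\log(1/\varepsilon))$ rounds, and this is optimal [11, 12]. With one upload per round, we know of two ways to exploit polls.

- One can run a cutting-plane method on the epigraph formulation, which minimizes $\sum_k p_ks_k$ subject to $s_k\ge F_k(w)$. A poll finds a violated constraint and an upload separates it. The dimension is $n+K$, so this takes $\widetilde O(n+K)$ rounds. Refinements for terms with small supports [13, 14] also have costs that grow linearly in $K$.
- One can ignore the uploads and use a derivative-free method, which takes $\widetilde O(n^2)$ rounds [15]. For function values alone, this quadratic dependence was recently shown to be necessary up to logarithms [16, 17].

**Our Contributions.** We show that one upload per round loses only a constant factor against full participation. The strategy, Centered-Choice, subtracts an affine baseline from each client's loss and selects a client in proportion to what remains. It takes $O(n\log(1/\varepsilon))$ rounds for every $K$, needs no smoothness or similarity assumption, and has no error floor. To our knowledge, it is the first method for general convex clients that improves on both $K+n$ and $n^2$. We also prove that the speed-up is linear in the number $d$ of polled clients for $n\le d\le K$, up to a logarithm. Finally, we show that both the polls and the adaptive choice of client are necessary.

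Several ingredients are borrowed. Baselines refreshed at random times come from SVRG and its loopless version [6, 7]. Sampling the nonlinear remainder of each term appears, for generalized linear models, in [18]. Exponential weights on a convex body are standard [21], and subgradients are recovered from function values at a perturbed point in [15]. What is new is the treatment of the selected client, as either a gradient sample or a one-sided cut, together with a potential function showing that one of the two always makes progress.

## 2 Problem Formulation

There are $K$ clients with known weights $p_k\ge0$, $\sum_kp_k=1$, and local objectives $F_k$ on a known convex body $W\subset\mathbb R^n$. The global objective is

$$F(w)=\sum_{k=1}^Kp_kF_k(w),\qquad F^*=F(w^*)=\min_{w\in W}F(w).$$

**Rounds with Polling.** We use the communication pattern of [1], with parameters $1\le m\le d\le K$. A round has two parts.

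1. The server sends one model $w\in W$ to at most $d$ clients, and each returns $F_k(w)$.
2. The server selects at most $m$ of these clients, and each uploads a subgradient of $F_k$ at $w$.

The subgradient is a fixed measurable function of $w$. Clients keep no state. The case $d=m$ is partial participation without extra polls, and $d=m=K$ is full participation.

**Client Selection Strategy.** A strategy is a randomized rule that chooses the models, the polled clients, the selected clients and a final output $\widehat w\in W$ from the information received so far. We count rounds and uploads. As is usual in oracle complexity, computation at the server is not charged.

## 3 Convergence Analysis

### 3.1 Assumptions and Definitions

**Assumption 3.1.** Each $F_k$ is convex on $W$.

**Assumption 3.2.** In some norm, $W$ has diameter at most $R$ and each $F_k$ is $G$-Lipschitz. We write $B=GR$, and assume that the server knows $B$.

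**Definition 3.1 (Baselines and Gap Function).** A *baseline* for client $k$ is an affine function $\ell_k$ with $\ell_k\le F_k$ on $W$. Given baselines and a number $U$, put $\ell=\sum_kp_k\ell_k$ and

$$\Gamma(z)=U-\ell(z).$$

If $F(y)\le U$, then

$$0\le\sum_kp_k\big(F_k(y)-\ell_k(y)\big)\le\Gamma(y),\tag{1}$$

and every term of the sum is nonnegative.

For the constant baselines $\ell_k\equiv\min F_k$ and $U=F^*$, the function $\Gamma$ equals the local-global objective gap of [1]. The error floor in [1] is proportional to this quantity. With affine baselines, $\Gamma(w^*)$ is no longer fixed by the data, and the server can drive it down.

**Definition 3.2 (Round Complexity).** For given $n,K,B,\varepsilon$, let $T^*(d,m)$ be the least $T$ with the following property. For every domain and every choice of weights, some $T$-round strategy achieves $F(\widehat w)-F^*\le\varepsilon$ with probability at least $3/4$ on all objectives satisfying Assumptions 3.1 and 3.2.

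Throughout, $c$ and $C$ denote positive absolute constants.

### 3.2 Main Convergence Result

**Theorem 3.1 (Convergence with One Upload per Round).** *Let Assumptions 3.1 and 3.2 hold, let $0<\varepsilon\le B/2$, and let $m=1$. With probability at least $3/4$, Centered-Choice returns $\widehat w$ with $F(\widehat w)-F^*\le\varepsilon$. It uses at most*

$$C\left\lceil\frac Kd\right\rceil n\log\frac B\varepsilon\ \text{ rounds}\qquad\text{and}\qquad C\,n\log\frac B\varepsilon\ \text{ uploads}.$$

*This remains true if every reported loss has an arbitrary error of size at most $\zeta$, for a value $\zeta$ with $\log(B/\zeta)=O(\log(nKB/\varepsilon))$.*

The proof is in Appendix C. Repeating the run $O(\log(1/\delta))$ times and keeping the best result raises the success probability to $1-\delta$. Combining the theorem with the lower bounds of Section 5 gives the following.

**Corollary 3.2.** *For $\varepsilon\le cB$, all $K$ and all $1\le m\le K$,*

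$$T^*(K,m)=\Theta\big(n\log(B/\varepsilon)\big).$$

*If $n\ge36$, $mn\le d\le K$ and $\varepsilon\le B/(80K)$, then*

$$c\,\frac{Kn}{d}\le T^*(d,m)\le C\,\frac{Kn}{d}\log\frac B\varepsilon .$$

**One Upload Matches Full Participation.** The first statement has no dependence on $m$ or $K$. Once the losses are polled, $K$ gradients per round are worth only a constant factor more than one. When $K\gg n\log(B/\varepsilon)$, almost all clients never upload, yet the output is accurate for the objective that includes them all.

**No Solution Bias.** For $d=K$, the error after $T$ rounds is $Be^{-\Omega(T/n)}$ once $T\ge Cn$. The trade-off between speed and bias found in [1] is therefore not forced by loss-based selection. It can be removed within the same communication pattern.

## 4 Proposed Centered-Choice Client Selection Strategy

We first take $d=K$. The server maintains:

- baselines $\ell_k$;
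- a record $U$ of the best global loss seen, and hence the gap function $\Gamma=U-\ell$;
- a scale $M>0$;
- a log-concave probability density $\mu$ on $W$, which expresses its belief about where good models lie.

A *report* of client $k$ at $x$ is an affine function $a_k$ with $a_k\le F_k$ on $W$. The reader may think of the tangent at $x$. A poll reveals the value $a_k(x)$, and an upload reveals the slope. The actual reports are slightly lowered and rounded tangents, defined in Appendix C.1. They are designed so that $n$ additional polls reveal the slopes of *all* clients.

Fix $\Lambda=640$, $\eta=10^{-12}$ and $\kappa=1/(2n)$. We have not tried to optimize the constants. To initialize, let $\mu$ be uniform and $M=B$. Obtain all reports at some $x_0\in W$, and set $\ell_k=a_k$ and $U=\ell(x_0)$. Each iteration then proceeds as follows, where $u_+=\max\{u,0\}$.

1. **Poll the Losses.** Let $x$ be the mean of $\mu$. For affine $f$, let $\sigma(f)$ be its standard deviation under $\mu$. Poll the values $a_k(x)$ and set $U\leftarrow\min\{U,\sum_kp_ka_k(x)\}$.

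2. **Check the Scale.** Let $N=|\Gamma(x)|+\sigma(\Gamma)$. If $N>M$, set
$$h=\frac\eta4\cdot\frac{|\Gamma|}{N},\qquad M_{\rm new}=\frac M{1-\kappa},$$
and go to Step 5.

3. **Select by Centered Loss.** Let $D_k=(a_k(x)-\ell_k(x))_+$ and $D=\sum_kp_kD_k$. Select client $k$ with probability
$$\frac{p_kD_k}{\max\{D,M\}},$$
and select nobody with the remaining probability. The selected client uploads. For $D_k>0$, define $r_k=(a_k-\ell_k)/D_k$, so that $r_k(x)=1$. Call such a client *flat* if $\sigma(r_k)\le\Lambda$, and *steep* otherwise. Set $M_{\rm new}=M/(1+\kappa)$ and
$$h=\eta\,\frac{\ell-\ell(x)}M+\begin{cases}\eta\,(r_k-1)&\text{if a flat client $k$ is selected},\\ \frac\eta4\,(r_k)_+&\text{if a steep client $k$ is selected},\\ 0&\text{if nobody is selected}.\end{cases}$$

4. **Refresh the Baselines.** With probability $1/n$, independently of the selection, spend $n$ more polls to learn all the reports. In that case, for every flat client set
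$$\ell_k\leftarrow(1-\theta)\ell_k+\theta a_k,\qquad \theta=\frac M{\max\{D,M\}}.$$

5. **Update the Belief.** Replace $\mu$ by the density proportional to $\mu e^{-h}$, and set $M\leftarrow M_{\rm new}$.

The output is the polled model that set the record $U$. Each $h$ is convex, so $\mu$ stays log-concave. Each refreshed $\ell_k$ is a convex combination of affine minorants, so it stays a baseline.

**Why One Client Is Enough.** A flat client supplies a gradient sample of bounded size in the geometry of $\mu$. A steep client would make such a sample too noisy. However, the penalty $(r_k)_+$ is then large on a constant fraction of $\mu$, while (1) and the selection probabilities keep its expectation at any good model $y$ below $\Gamma(y)/M$. So a steep client acts as a cut.

The expected linear part of $h$ is, up to scaling and an additive constant, exactly the baseline that a refresh would produce. If that baseline leaves a large gap at $y$, the update raises the belief at $y$. If it leaves a small gap, a refresh shrinks $\Gamma(y)$ and the scale $M$ can fall. Appendix C combines these effects in a single potential.

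**Variations of Centered-Choice.**

- **Smaller candidate sets.** For $d<K$, spread each poll over $\lceil K/d\rceil$ rounds, and use one more round for the selected client.
- **Refresh by full participation.** There are only $O(\log(B/\varepsilon))$ refreshes. If that many full-participation rounds are acceptable, they can replace the extra polls in Step 4.
- **Approximate moments.** The proof needs the mean and standard deviations only to the constant relative accuracy stated in (2). They may therefore be estimated from samples of $\mu$, as in [19, 20]. We do not analyze the running time.

## 5 Lower Bounds

The proofs for this section are in Appendix D.

**Theorem 5.1 (Limits of Polling).**

*(a) For $\varepsilon\le cB$ and all $K,d,m$, we have $T^*(d,m)\ge c\,n\log(B/\varepsilon)$.*

*(b) For $n\ge36$ and $\varepsilon\le B/(80K)$,*

$$T^*(d,m)\ge\frac{Kn}{400\,(d+mn)}.$$

*Part (b) holds even if each selected client uploads its entire objective.*

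Part (a) is the known single-machine bound [11, 12], applied to identical clients. Part (b) has two further consequences.

**Local Training Saves at Most a Logarithm.** The result of any local training procedure can be computed from the client's objective. So for $m=1$ and $n\le d\le K$, under the hypotheses of part (b), no number of local steps improves Theorem 3.1 by more than a factor $O(\log(B/\varepsilon))$.

**Polling Is Necessary.** With $d=m$, part (b) forces at least $K/800$ upload slots over the run. With polls, $O(n\log(B/\varepsilon))$ suffice. For fixed $n$ and $\varepsilon=B/(80K)$, this is a gap between $\Omega(K)$ and $O(\log K)$.

**Adaptive Selection Is Necessary.** Call a strategy *oblivious* if the selected clients are drawn independently of all replies, as in uniform or round-robin selection. Its models may still depend on everything it has seen. Let $Z(\varepsilon)$ be the least number of exact function values with which a randomized algorithm can minimize every convex $G$-Lipschitz function on $W$ to accuracy $\varepsilon$ with probability $2/3$.

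**Proposition 5.2.** *For equal weights, an oblivious strategy that reaches accuracy $\varepsilon$ with probability $3/4$ needs at least $\min\{K/(12m),\,Z(K\varepsilon)\}$ rounds, even when $d=K$.*

On the Euclidean ball, $Z$ is $n^2$ up to logarithmic factors at accuracy of order $B/\sqrt n$ [17]. Take $K=n^2$, $m=1$ and $\varepsilon=cBn^{-5/2}$. Oblivious selection then needs $\widetilde\Omega(n^2)$ rounds, while Centered-Choice needs $O(n\log n)$ rounds with the same polling budget. Only this comparison relies on [17].

## 6 Concluding Remarks

With loss polling, one upload per round attains the optimal first-order round complexity of convex optimization, for any number of arbitrarily different clients. The same holds for several fairness objectives (Appendix A).

The result concerns what is possible in principle. The number of rounds is linear in the dimension, the constants are large, and clients must evaluate their losses and gradients accurately. We report no experiments. Two questions remain open here. Our bounds do not match when $d$ is much smaller than both $K$ and $mn$. We also do not know whether $\mu$ can be replaced by an object as cheap to maintain as an ellipsoid without increasing the number of rounds.

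## References

[1] Y. J. Cho, J. Wang, G. Joshi. Client selection in federated learning: Convergence analysis and power-of-choice selection strategies. arXiv:2010.01243, 2020.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] Y. J. Cho, S. Gupta, G. Joshi, O. Yağan. Bandit-based communication-efficient client selection strategies for federated learning. arXiv:2012.08009, 2020.

[4] R. Das, X. Chen, B. Ieong, P. Bansal, S. Sanghavi. Understanding the training speedup from sampling with approximate losses. arXiv:2402.07052, 2024.

[5] W. Chen, S. Horváth, P. Richtárik. Optimal client sampling for federated learning. TMLR, 2022.

[6] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[7] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.

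[8] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[9] A. Yu. Levin. On an algorithm for the minimization of convex functions. Soviet Math. Doklady, 1965.

[10] D. J. Newman. Location of the maximum on unimodal surfaces. J. ACM, 1965.

[11] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[12] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory, 2017. arXiv:1407.5144.

[13] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.

[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

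[15] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

[16] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[17] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

[18] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. STOC, 2024.

[19] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[20] D. Bertsimas, S. Vempala. Solving convex programs by random walks. J. ACM, 2004.

[21] D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. COLT, 2018.

[22] M. Mohri, G. Sivek, A. T. Suresh. Agnostic federated learning. ICML, 2019.

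[23] T. Li, M. Sanjabi, A. Beirami, V. Smith. Fair resource allocation in federated learning. ICLR, 2020.

## Appendix A: Additional Theorem

**Theorem A.1 (Fair Objectives).** *Let $S_j\subseteq[K]$ be finitely many nonempty sets with probability weights $q_j$. Let $\phi_j:\mathbb R\to\mathbb R$ be known convex, nondecreasing, $L$-Lipschitz functions. With exact polls and $m=1$, the objective*

$$\sum_jq_j\,\phi_j\Big(\max_{k\in S_j}F_k(w)\Big)$$

*can be minimized to accuracy $\varepsilon\le LB/2$, with probability $3/4$, in $C\lceil K/d\rceil\,n\log(LB/\varepsilon)$ rounds.*

*Proof.* Treat each term as a virtual client. It is convex and $LG$-Lipschitz. One poll of the $K$ real clients gives the values of all virtual clients. A subgradient of term $j$ is a known nonnegative multiple of a subgradient of a maximizing client in $S_j$, so it costs one upload. The numbers of full polls and of uploads in the proof of Theorem 3.1 do not depend on the number of clients, so that proof applies. ∎

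This covers the worst-client objective [22], the $q$-fair objective [23] for bounded nonnegative losses, and the expected maximum loss over a random candidate set. The first two are among the fairness directions proposed in [1].

## Appendix B: Preliminaries for Proof of Theorem 3.1

For affine $f$, let $s(f)$ be its true standard deviation under $\mu$. We use only the following properties of the point $x\in W$ and the function $\sigma$ in Step 1:

$$|f(x)-\mathbb E_\mu f|\le\eta\,s(f),\qquad s(f)\le\sigma(f)\le2s(f)\qquad\text{for all affine }f.\tag{2}$$

The exact mean and standard deviation satisfy (2).

A nonconstant affine function has a log-concave distribution under $\mu$. We use three standard facts [19, Section 5] about a real log-concave variable $X$ with standard deviation $s>0$:

- $\Pr(X\ge\mathbb EX)\ge1/e$;
- the density of $X$ is at most $1/s$;
- $\Pr(|X-\mathbb EX|>ts)\le e^{1-t}$ for all $t\ge0$.

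**Lemma B.1.** *Let $f$ be affine.*

*(a) $\mu\{f\ge\mathbb E_\mu f+s(f)/9\}\ge1/4$.*

*(b) If $f(x)=0$ and $s(f)\le2\Lambda$, then $\log\mathbb E_\mu e^{-2\eta f}\le96\eta^2\Lambda^2$.*

*Proof.* Both claims are trivial for constant $f$. For (a), the first two facts give probability at least $1/e-1/9>1/4$.

For (b), put $v=2\Lambda$. The tail bound gives $\mathbb E_\mu|f-\mathbb E_\mu f|^j\le e\,j!\,v^j$. Since $2\eta v\le1/2$,

$$\mathbb E_\mu e^{-2\eta(f-\mathbb E_\mu f)}\le1+e\sum_{j\ge2}(2\eta v)^j\le1+22\eta^2v^2.$$

By (2), $|\mathbb E_\mu f|\le\eta v$. The logarithm in (b) is therefore at most $2\eta^2v+22\eta^2v^2\le24\eta^2v^2$. ∎

**Lemma B.2 (Normalizing Constants).**

*(a) If $h$ is defined in Step 2, then $\log\mathbb E_\mu e^{-h}\le-\eta/960$.*

*(b) If $h$ is defined in Step 3, then*

$$\log\mathbb E_\mu e^{-h}\le48\eta^2\Lambda^2-\eta\,\mathbf 1\{\text{a steep client is selected}\}.$$

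*Proof.* We use $1-e^{-u}\ge u/2$ for $0\le u\le1$.

(a) By (2), $N\le|\mathbb E_\mu\Gamma|+3s(\Gamma)$. Apply Lemma B.1(a) to whichever of $\pm\Gamma$ has nonnegative mean. With probability at least $1/4$,

$$|\Gamma|\ge|\mathbb E_\mu\Gamma|+s(\Gamma)/9\ge N/30,$$

and then $h\ge\eta/120$. Since $h\ge0$ everywhere, $\mathbb E_\mu e^{-h}\le1-\eta/960$.

(b) Write $h=\eta f+h'$, where $h'=\frac\eta4(r_k)_+$ if a steep client $k$ is selected and $h'=0$ otherwise. Then $f$ is affine and $f(x)=0$. Step 3 is reached only when $s(\ell)=s(\Gamma)\le M$, so $s(f)\le1+\Lambda\le2\Lambda$. By Cauchy–Schwarz and Lemma B.1(b),

$$\log\mathbb E_\mu e^{-h}\le48\eta^2\Lambda^2+\tfrac12\log\mathbb E_\mu e^{-2h'}.$$

If $k$ is steep, then $s:=s(r_k)>\Lambda/2$, and $\mathbb E_\mu r_k\ge1-\eta s$ by (2). By Lemma B.1(a), with probability at least $1/4$,

$$r_k\ge1-\eta s+s/9\ge s/10\ge32,$$

and then $2h'\ge16\eta$. Hence $\mathbb E_\mu e^{-2h'}\le1-2\eta$, which proves the claim. ∎

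## Appendix C: Proof of Theorem 3.1

Put $\lambda=\eta/2000$. The strategy runs for

$$J=\left\lceil\frac{96\,n}{\lambda}\log\frac{4B}\varepsilon\right\rceil$$

iterations. It stops early if more than $12J/n$ refreshes are requested.

### C.1 Constructing the Reports

Choose affine coordinates in which a simplex of maximum volume in $W$ has vertices $0,e_1,\dots,e_n$. Then $W\subseteq[-1,1]^n$, since a point with $|z_i|>1$ could replace $e_i$ and increase the volume. Every subgradient $g$ at an interior point satisfies $|\langle g,z-z'\rangle|\le B$ for $z,z'\in W$. In particular, $|g_i|\le B$. Set

$$\rho=\frac\varepsilon{16B},\qquad\xi=\frac\varepsilon{32n},\qquad\omega=\frac{\xi\rho}{200n^2K(J+1)B},\qquad\zeta=\frac{\xi\omega}{100nK(J+1)}.$$

Then $\zeta\le\varepsilon/16$ and $\log(B/\zeta)=O(\log(nKB/\varepsilon))$.

To obtain reports at $x$, the server draws two fresh, independent random objects:

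- a point $u$, uniform in $[\frac1{4n},\frac1{2n}]^n$;
- a shift $o$, uniform in $[0,\xi)$.

Let $Q$ round each coordinate down to the grid $o+\xi\mathbb Z$. The server broadcasts $\tilde x=(1-\rho)x+\rho u$. Since $\omega\le\rho/(4n)$, the points $\tilde x$ and $\tilde x+\omega e_i$ lie in the interior of $W$.

Let $v_k$ be the reported loss at $\tilde x$, so that $|v_k-F_k(\tilde x)|\le\zeta$. Let $g_k$ be the subgradient that client $k$ would upload there. Define

$$a_k(z)=v_k-\frac\varepsilon4+\langle Q(g_k),z-x\rangle.$$

The poll reveals $a_k(x)$, and an upload reveals the slope. For $z\in W$, convexity gives

$$F_k(z)\ge F_k(\tilde x)+\langle g_k,z-\tilde x\rangle\ge v_k-\zeta-\rho B-2n\xi+\langle Q(g_k),z-x\rangle\ge a_k(z).$$

So $a_k$ is a report. Moreover,

$$F(\tilde x)\le\sum_kp_ka_k(x)+\frac\varepsilon2.\tag{3}$$

For a refresh, and for the initialization, the server also polls at $\tilde x+\omega e_i$ for $i=1,\dots,n$. Let $v_{k,i}$ be the replies. It uses $Q((v_{k,i}-v_k)/\omega)$ as the $i$-th coordinate of the slope of $a_k$.

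Call the run in which refreshes and the initialization use the true slopes $Q(g_k)$, and which never stops early, the *ideal run*.

**Lemma C.1.** *With probability at least $11/12$, every slope that would be computed from polls along the ideal run equals the true slope $Q(g_k)$.*

*Proof.* Fix an iteration, a client $k$ and a coordinate $i$, and condition on the past. Let $\varphi(z)$ be the left partial derivative of $F_k$ in direction $e_i$. By convexity, both $(g_k)_i$ and $(v_{k,i}-v_k)/\omega$ lie in

$$I=\big[\varphi(\tilde x)-2\zeta/\omega,\ \ \varphi(\tilde x+\omega e_i)+2\zeta/\omega\big].$$

They round differently only if $I$ contains a grid point. As $o$ is independent of $I$, this has probability at most $\mathbb E|I|/\xi$.

Given its other coordinates, $\tilde x_i$ is uniform on an interval of length $\rho/(4n)$. Also $|\varphi|\le B$. In the integral of $\varphi(\tilde x+\omega e_i)-\varphi(\tilde x)$ over this interval, everything cancels except two end pieces of length $\omega$. Therefore

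$$\mathbb E|I|\le\frac{8nB\omega}\rho+\frac{4\zeta}\omega\le\frac{0.08\,\xi}{nK(J+1)}.$$

A union bound over the $nK(J+1)$ cases completes the proof. ∎

The next two subsections analyze the ideal run.

### C.2 The One-Step Inequality

For $y\in W$, define the potential

$$\Psi(y)=-\log\mu(y)+n\lambda\log M+\frac{n\eta}2\cdot\frac{\Gamma(y)}M.\tag{4}$$

Step 1 can only lower $U$, so it does not increase $\Psi(y)$.

**Lemma C.2.** *Condition on the state and on all reports after Step 1. If $F(y)\le U$, then Steps 2–5 change $\Psi(y)$ by at most $-\lambda/4$ in expectation.*

*Proof.* The first term of (4) changes by $h(y)+\log\mathbb E_\mu e^{-h}$. By (1), $\Gamma(y)\ge0$.

*Case 1: $N>M$.* Here $h(y)\le\frac\eta4\Gamma(y)/M$. The third term of (4) changes by

$$-\kappa\,\frac{n\eta}2\cdot\frac{\Gamma(y)}M=-\frac\eta4\cdot\frac{\Gamma(y)}M,$$

which offsets $h(y)$. The second term changes by $-n\lambda\log(1-\kappa)\le\lambda$. By Lemma B.2(a), the total change is at most $\lambda-\eta/960\le-\lambda$.

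*Case 2: $N\le M$.* Client $k$ is selected with probability $\theta p_kD_k/M$. Let

$$P=\frac\theta M\sum_{k\text{ steep}}p_kD_k$$

be the probability of selecting a steep client. Let

$$\ell'=\ell+\theta\sum_{k\text{ flat}}p_k(a_k-\ell_k),\qquad\Gamma'=U-\ell'$$

be the aggregate baseline and the gap function that a refresh would produce. Since $\ell'\le F$, we have $\Gamma'(y)\ge0$.

We first bound $\Gamma'(x)$. After Step 1, $U\le\sum_kp_ka_k(x)$, so $\Gamma(x)\le D$. Also $\Gamma(x)\le N\le M$. Thus $\Gamma(x)\le\min\{D,M\}=\theta D$, and

$$\Gamma'(x)=\Gamma(x)-\theta D+MP\le MP.\tag{5}$$

Next, average $h(y)$ over the selection. The factor $D_k$ in the selection probability cancels the denominator of $r_k$, so

$$\mathbb E\,h(y)=\frac\eta M\big(\ell'(y)-\ell'(x)\big)+\frac{\eta\theta}{4M}\sum_{k\text{ steep}}p_k\big(a_k(y)-\ell_k(y)\big)_+.$$

Because $a_k\le F_k$, the last sum is at most $\Gamma(y)$ by (1). Also $\ell'(y)-\ell'(x)=\Gamma'(x)-\Gamma'(y)$. With (5) and $\theta\le1$, this gives

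$$\mathbb E\,h(y)\le\eta P-\eta\,\frac{\Gamma'(y)}M+\frac\eta4\cdot\frac{\Gamma(y)}M.\tag{6}$$

By Lemma B.2(b),

$$\mathbb E\log\mathbb E_\mu e^{-h}\le48\eta^2\Lambda^2-\eta P.\tag{7}$$

The second term of (4) changes by

$$-n\lambda\log(1+\kappa)\le-\lambda/3.\tag{8}$$

The new gap function is $\Gamma'$ with probability $1/n$, and $\Gamma$ otherwise. We have $(1+\kappa)(1-1/n)\le1-1/(2n)$ and $1+\kappa\le3/2$. Hence the expected change of the third term is

$$\frac{n\eta}{2M}\left[(1+\kappa)\Big(\big(1-\tfrac1n\big)\Gamma(y)+\tfrac1n\Gamma'(y)\Big)-\Gamma(y)\right]\le-\frac\eta4\cdot\frac{\Gamma(y)}M+\frac{3\eta}4\cdot\frac{\Gamma'(y)}M.\tag{9}$$

Add (6)–(9). The terms in $P$ and in $\Gamma(y)$ cancel, and the remaining coefficient of $\Gamma'(y)$ is negative. The expected change is therefore at most $48\eta^2\Lambda^2-\lambda/3$. Finally,

$$48\eta^2\Lambda^2<2\cdot10^{-5}\,\eta<\lambda/12,$$

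which proves the lemma. ∎

### C.3 Time to Reach the Target

Let $\tau=0$ if the initial record satisfies $U\le F^*+\varepsilon/2$. Otherwise, let $\tau$ be the first iteration whose Step 1 produces such a record.

**Lemma C.3.** $\Pr(\tau>J)\le1/12$.

*Proof.* Condition on an initial state with $\tau\ge1$. Let

$$W_0=w^*+\frac\varepsilon{4B}(W-w^*).$$

Every $y\in W_0$ has $F(y)\le F^*+\varepsilon/4$, and $\operatorname{vol}W_0=(\varepsilon/4B)^n\operatorname{vol}W$. Let $\overline\Psi_t$ be the average of $\Psi(y)$ over $y\in W_0$, evaluated at the start of iteration $\min\{t,\tau\}$.

*Lower bound.* In each such state $U>F^*+\varepsilon/2$, so $\Gamma(y)\ge U-F(y)\ge\varepsilon/4$ on $W_0$. Since $\eta/2\ge\lambda$, and $\log M+a/M\ge\log a$ for all $a>0$, the last two terms of (4) sum to at least $n\lambda\log(\varepsilon/4)$. By Jensen's inequality, the average of $-\log\mu$ over $W_0$ is at least $\log\operatorname{vol}W_0$. Thus

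$$\overline\Psi_t\ge\log\operatorname{vol}W-n\log\frac{4B}\varepsilon+n\lambda\log\frac\varepsilon4.$$

*Initial value.* At the start, $M=B$ and $\Gamma(y)=\ell(x_0)-\ell(y)\le B+2n\xi\le2B$. Thus

$$\overline\Psi_1\le\log\operatorname{vol}W+n\lambda\log B+n\eta.$$

The difference between these two bounds is at most $2n\log(4B/\varepsilon)$.

*Drift.* If $\tau\le t$, then $\overline\Psi_{t+1}=\overline\Psi_t$. The event $\tau>t$ is determined after Step 1 of iteration $t$. On this event, Lemma C.2 applies to every $y\in W_0$. Hence

$$\mathbb E\overline\Psi_{t+1}\le\mathbb E\overline\Psi_t-\frac\lambda4\Pr(\tau>t).$$

Summing over $t$ gives

$$J\Pr(\tau>J)\le\sum_{t=1}^J\Pr(\tau>t)\le\frac{8n}\lambda\log\frac{4B}\varepsilon\le\frac J{12}.\qquad∎$$

### C.4 Completing the Proof

The ideal run requests at most $J/n$ refreshes in expectation. By Markov's inequality, it requests more than $12J/n$ with probability at most $1/12$. Combining this with Lemmas C.1 and C.3, with probability at least $3/4$ the actual run coincides with the ideal run and ends with $U\le F^*+\varepsilon/2$. By (3), the broadcast model that set this record has $F(\widehat w)\le F^*+\varepsilon$.

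The run makes at most $(n+1)+J+12J$ full polls and at most $J$ uploads. Each full poll, together with its upload if there is one, takes at most $\lceil K/d\rceil+1$ rounds. Since $J=O(n\log(B/\varepsilon))$, Theorem 3.1 follows. ∎

## Appendix D: Proofs of the Lower Bounds

**Proof of Theorem 5.1(a).** We use Theorem IV.2 of [12]. It gives a finite family of convex functions on $[-1,1]^n$, $G$-Lipschitz in the $\ell_\infty$ norm, together with a first-order oracle. Any algorithm that finds an $\varepsilon$-minimizer of a uniformly random member with error probability $P_e$ needs $\Omega((1-P_e)\,n\log(G/\varepsilon))$ queries.

Give all clients the same function and this oracle. Whatever $d$ and $m$ are, a round can be simulated by one query. ∎

**Proof of Theorem 5.1(b).** Let $W$ be the Euclidean unit ball and $p_k=1/K$. Let $F_k(w)=\langle b_k,w\rangle$, with independent $b_k\sim\mathcal N(0,I/n)$.

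By Markov's inequality applied to $\sum_k\|b_k\|^2$, Assumption 3.2 holds with $G=10\sqrt K$ and $B=20\sqrt K$ with probability at least $0.99$. After rescaling, it suffices to treat $\varepsilon=B/(80K)=1/(4\sqrt K)$. A valid strategy then succeeds on this random instance with probability at least $0.99\cdot0.75>0.74$.

Suppose that it uses $T$ rounds, with $T(d+mn)\le nK/400$. A poll is one linear measurement of some $b_k$, and an entire objective amounts to $n$ such measurements. Let $\Pi$ be the transcript, including the server's randomness.

Each measurement is determined by the earlier part of $\Pi$. By induction on the measurements, the $b_k$ are conditionally independent Gaussians given $\Pi$, with covariances $(I-P_k)/n$. Here $P_k$ projects onto the measured directions of client $k$, and

$$\sum_k\operatorname{rank}P_k\le nK/400.$$

Put $\bar b=\frac1K\sum_kb_k$ and $v=\mathbb E[\bar b\mid\Pi]$. Then

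$$\mathbb E\|v\|^2=\frac1K-\mathbb E\sum_k\frac{n-\operatorname{rank}P_k}{nK^2}\le\frac1{400K}.$$

Markov's inequality gives $\Pr(\|v\|>\varepsilon)\le0.04$. Since $nK\|\bar b\|^2\sim\chi^2_n$ and $n\ge36$, Chebyshev's inequality gives

$$\Pr(\|\bar b\|\le2\varepsilon)=\Pr(\chi_n^2\le n/4)\le\frac{32}{9n}<0.1.$$

By symmetry of the posterior, $\langle\bar b-v,\widehat w\rangle\ge0$ with probability at least $1/2$. So with probability at least $0.5-0.04-0.1=0.36$,

$$F(\widehat w)-F^*=\langle\bar b,\widehat w\rangle+\|\bar b\|\ge\|\bar b\|-\|v\|>\varepsilon.$$

This contradicts a success probability above $0.74$. ∎

**Proof of Proposition 5.2.** Suppose that an oblivious strategy uses $T\le K/(12m)$ rounds. Given value access to a convex $G$-Lipschitz function $f$, choose a client $k_0$ uniformly at random. Set $F_{k_0}=f$, and set $F_k=0$ for all other clients. Simulate the strategy with one evaluation of $f$ per round, and abort if $k_0$ is selected for an upload.

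The selections are independent of $k_0$, so the simulation aborts with probability at most $Tm/K\le1/12$. Since $F=f/K$, it returns a $K\varepsilon$-minimizer of $f$ with probability at least $3/4-1/12=2/3$. Therefore $T\ge Z(K\varepsilon)$. ∎
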